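# Tight Convergence Rates for Gradient Descent on One-Round ReLU Graph Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We study gradient descent on one-round graph neural networks (GNNs) with ReLU activations and Gaussian node features. For graphs with $n$ nodes and maximum degree $d=o(\sqrt n)$, Awasthi, Das and Gollapudi showed that $\tilde O(n^4h^2d/\epsilon^2)$ steps on the population loss reach loss $\epsilon^2$, where $h$ is the width. We remove the degree condition and determine the rate. With a constant step size, $O(\kappa\log(nh/\epsilon))$ steps suffice on every graph, where $\kappa\le n$ is an explicit graph parameter, and no constant step size improves the factor $\kappa$. With a fixed cycle of two step sizes, $O(\log\log(nh/\epsilon))$ steps suffice on every graph. We also treat the empirical loss. For features of dimension $r$, the same cycle needs only $O(r\log 2\kappa)$ samples and $O(\log(nh/\epsilon))$ steps, and for arbitrary labels it reaches risk $O(\mathrm{OPT}+\epsilon^2)$.

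## 1 Introduction

Neural networks are trained by gradient methods on non-convex objectives, and it is a basic problem to say when and how quickly this works. For GNNs the answer should depend on the graph. Neighborhoods overlap, so the inputs seen by different nodes are correlated, and a graph-level label mixes all of them.

Awasthi, Das and Gollapudi [2021] analyzed this problem for a one-round ReLU GNN trained from a random start on data produced by an unknown network of the same size. Their Theorem 1 assumes maximum degree $d=o(\sqrt n)$ and exact population gradients. It gives loss $\epsilon^2$ after $O(n^4h^2(d+1)\epsilon^{-2}\log(nh/\epsilon))$ steps. Their experiments led them to expect that the dependence on $\epsilon$ could not be much improved. They left larger degrees and agnostic learning as open problems.

We settle both problems and show that the dependence on $\epsilon$ is logarithmic. The table lists the bounds for their model. Our results hold for every graph, and the algorithm is always plain gradient descent from a Gaussian start.

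| Result | Step sizes | Samples | Steps to reach loss $\epsilon^2$ |
|---|---|---|---|
| Awasthi et al., $d=o(\sqrt n)$ | constant | population | $\tilde O(n^4h^2d/\epsilon^2)$ |
| Theorem 1 | constant | population or $O(r\log 2\kappa)$ | $O(\kappa\log(nh/\epsilon))$ |
| Theorem 2, $\kappa\ge3$ | any constant | population | $\Omega(\kappa\log(1/\epsilon))$ as $\epsilon\to0$ |
| Theorem 3(a) | period three | population | $O(\log\log(nh/\epsilon))$ |
| Theorem 3(b) | period three | $O(r\log 2\kappa)$ | $O(\log(nh/\epsilon))$ |

Section 2 fixes notation. Section 3 treats constant step sizes, and Section 4 treats the periodic schedule and agnostic learning. Section 5 lists open problems. The closest earlier results are discussed next to each theorem, and others in Appendix A.

## 2 Preliminaries

The node features are the rows of a matrix $X\in\mathbb R^{n\times r}$, $r\ge2$, with i.i.d. $N(0,1)$ entries. Aggregation is given by an entrywise nonnegative $n\times n$ matrix $P$ with nonzero rows $p_1,\dots,p_n$. In the model of Awasthi et al. [2021], which we call *sum aggregation*, $P$ is the identity plus the adjacency matrix. Mean and degree-normalized aggregation are also covered. With $\sigma(t)=\sqrt2\max(t,0)$, put

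$$F(x)=\sum_{i=1}^n\sigma(p_i^\top x),\qquad f_w(X)=F(Xw).$$

The function $F$ is nonnegative, convex and positively homogeneous. A network whose weight matrix $W\in\mathbb R^{h\times r}$ has rows $w_j$ outputs $f_W=(f_{w_1},\dots,f_{w_h})$. In gradients we take $\sigma'(0)=0$. At $w=0$ we use the subgradient $\nabla f_u$ for a fixed unit vector $u$.

**Definition 1** (Daniely et al. [2016]). *The dual activation is $\hat\sigma(\rho)=\mathbb E[\sigma(g)\sigma(g')]$, where $g,g'$ are standard Gaussians with correlation $\rho$.*

For the ReLU [Cho and Saul, 2009],

$$\hat\sigma'(\rho)=\mathbb E[\sigma'(g)\sigma'(g')]=1-\frac{\arccos\rho}{\pi},\qquad \hat\sigma(\rho)=\rho\,\hat\sigma'(\rho)+\frac{\sqrt{1-\rho^2}}{\pi}.\tag{1}$$

**Definition 2.** *Let $\rho_{ij}=p_i^\top p_j/(\|p_i\|\|p_j\|)\in[0,1]$. Set*

$$K(\rho)=\sum_{i,j}\|p_i\|\|p_j\|\,\hat\sigma(\rho_{ij}\rho),\qquad A=K(1),\qquad B=K'(1),\qquad \kappa=A/B.$$

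These numbers can be computed from $P$ alone. With $S=(\sum_i\|p_i\|)^2$ and $D=\|\sum_ip_i\|^2$, equation (1) gives

$$S/\pi\le A\le S,\qquad D/2\le B\le D.\tag{2}$$

It also gives $A\ge B\ge\sum_i\|p_i\|^2\ge S/n$, so $1\le\kappa\le n$. For sum aggregation with degrees $d_i$ we have $A\le n^3$ and

$$\kappa=\Theta\left(\frac{(\sum_i\sqrt{d_i+1})^2}{\sum_i(d_i+1)^2}\right),$$

which is $\Theta(n/(d+1))$ on $d$-regular graphs.

The letters $c,C$ denote positive absolute constants that may change between occurrences, and $\|\cdot\|_{\psi_2}$ is the sub-Gaussian norm. We use four standard facts [Vershynin, 2018; Ball, 1997].

- **(F1)** An $M$-Lipschitz function $\varphi$ of a standard Gaussian vector satisfies $\Pr(\varphi-\mathbb E\varphi\ge t)\le e^{-t^2/(2M^2)}$ and $\|\varphi-\mathbb E\varphi\|_{\psi_2}\le CM$.
- **(F2)** An $m\times r$ standard Gaussian matrix has expected operator norm at most $\sqrt m+\sqrt r$.
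- **(F3)** If $\|q\|_{\psi_2},\|q'\|_{\psi_2}\le C$ and $\tau\le1$, the average of $m$ independent copies of $qq'$ is within $\tau$ of its mean with probability at least $1-2e^{-c\tau^2m}$.
- **(F4)** A uniform unit vector in $\mathbb R^r$ makes an angle above $2\pi/3$ with a given vector with probability at most $e^{-r/8}$.

## 3 One-round GNNs with a constant step size

Let the unknown matrix $W^*$ have unit rows. Given independent copies $X_1,\dots,X_m$ of $X$ and labels $y_1,\dots,y_m\in\mathbb R^h$, define

$$L(W)=\tfrac12\mathbb E\|f_W-f_{W^*}\|^2,\qquad \hat L(W)=\frac1{2m}\sum_{\alpha=1}^m\|f_W(X_\alpha)-y_\alpha\|^2,\qquad \nu^2=2\hat L(W^*).$$

The labels may be adversarial. Labels generated by $W^*$ give $\nu=0$. *Population descent* is the iteration $W_{t+1}=W_t-\eta_t\nabla L(W_t)$. *Empirical descent* uses $\nabla\hat L$, with the same sample at every step. The entries of $W_0$ are i.i.d. $N(0,s^2)$ with $s>0$.

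**Theorem 1.** *For any $P$, let $\eta_t=\eta\in[\frac1{60A},\frac1A]$.*

*(a) With probability at least $1-2he^{-r/8}$, population descent satisfies*
$$L(W_t)\le ChAe^{-ct/\kappa}$$
*for all $t\ge C\log(2+s\sqrt r)$. If $\eta=1/A$, this holds for all $t\ge1$.*

*(b) Let $s\le1/\sqrt r$ and $m\ge Cr\log(2\kappa)$. With probability at least $1-2he^{-r/8}-e^{-cm}$, for all labels and all $t\ge0$, empirical descent satisfies*
$$L(W_t)\le C\big(hAe^{-ct/\kappa}+\nu^2\big).$$

**Theorem 2.** *For any $P$ with $\kappa>2$ and any constant step size $\eta>0$, population descent almost surely satisfies either $L(W_t)\not\to0$ or*
$$\liminf_{t\to\infty}L(W_t)^{1/t}\ge(1-2/\kappa)^2.$$

The range of $\eta$ in Theorem 1 contains the range used by Awasthi et al. [2021], whose $(d+1)A$ is our $A$. Part (a) with $s=1$ is therefore a statement about their algorithm. Theorem 2 shows that its rate is tight graph by graph. The formula for $\kappa$ also accounts for their observation that dense graphs train faster.

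The sample size in part (b) does not depend on the accuracy or the width, and it is optimal up to the factor $\log2\kappa$. Indeed, each $f_w(X_\alpha)$ is almost surely linear in $w$ near a row of $W^*$, so for $m<r$ a continuum of networks fits noiseless labels exactly.

Convergence guarantees for the true gradient were also known at two extremes. The complete graph gives a single ReLU, for which Soltanolkotabi [2017] proved linear convergence from $O(r)$ samples. The edgeless graph gives a non-overlapping convolution, whose population loss was analyzed by Brutzkus and Globerson [2017] and, with weight normalization, by Du et al. [2018].

For general graphs the closest linear-rate result is that of Li et al. [2021]. They allow more activations and train an output layer. However, they replace the gradient by a surrogate and renormalize the weights. Their sample size is polynomial in $n$, and their bound retains a statistical error even for noiseless labels.

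Our proofs rest on the fact that the curvature of $L$ at a true row is $A$ along that row and $B$ in every orthogonal direction. We follow the length and the angle of the iterate separately, and measure the sampling error of each on its own scale. The lemmas below and Theorem 2 are proved in Appendix B.

### 3.1 Formulas for the loss and its gradient

The rows of $W$ evolve independently, and $L$, $\hat L$ and $\nu^2$ are sums over rows. From now on we consider one row $w$ with target $w^*$, and use the same symbols for its terms. Dividing $P$ and the labels by $\sqrt B$ and multiplying the step sizes by $B$ leaves the iterates unchanged. So in all proofs we assume

$$B=1,\qquad A=\kappa.$$

Write $w=\ell u$ with $\ell\ge0$ and $\|u\|=1$. Let $\theta$ be the angle between $u$ and $w^*$, and put

$$z=\sqrt\kappa\,|\ell-1|,\qquad w^*_\perp=w^*-u\cos\theta,\qquad K_\theta=K(\cos\theta),\qquad K'_\theta=K'(\cos\theta).$$

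A subscript $t$ refers to the iterate at time $t$.

**Lemma 1.** *The following hold for $\theta\in[0,\pi]$.*

1. *$1-\theta/\pi\le K'_\theta\le1$, and $\theta\mapsto K'_\theta$ is $1$-Lipschitz.*
2. *$0\le\kappa-K_\theta\le1-\cos\theta$ and $K_\theta\ge\kappa\cos\theta$. If $\theta\le3\pi/4$, then $K_\theta\ge\kappa/25$.*
3. *$K_\theta-K'_\theta\cos\theta\ge\kappa-1$.*
4. *The function $\Phi(w)=\mathbb E[f_wf_{w^*}]=\ell K_\theta$ is convex. For $w\ne0$ we have $\nabla L(w)=\kappa w-\nabla\Phi(u)$, where $\nabla\Phi(u)=K_\theta u+K'_\theta w^*_\perp$. Moreover,*
$$L(w)=\tfrac12z^2+\ell(\kappa-K_\theta)\le\tfrac12(z+\theta)^2.\tag{3}$$

### 3.2 Bounding the sampling error

For functions of $X$, let $\langle\cdot,\cdot\rangle$ and $\langle\cdot,\cdot\rangle_m$ be the population and empirical $L^2$ inner products, with norms $\|\cdot\|$ and $\|\cdot\|_m$. Put $[q,q']=\langle q,q'\rangle_m-\langle q,q'\rangle$. Let $\mu=\mathbb Ef_u\le\sqrt\kappa$, which is the same for all unit $u$. Let $\mathcal Q$ consist of the functions

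$$1,\qquad f_u-\mu,\qquad \frac{f_u-f_{u'}}{\|u-u'\|},\qquad \partial_vf_u=\nabla F(Xu)^\top Xv,$$

where $u,u',v$ are unit vectors, $u'\neq u$ and $v\perp u$. Functions of the third kind are called *chords*. The sample is *$\gamma$-good* if $|[q,q']|\le\gamma$ for all $q,q'\in\mathcal Q$. This event involves neither $W^*$ nor the labels, so it serves all rows at once.

**Lemma 2.** *For each $\gamma\in(0,1)$ there are $C_\gamma,c_\gamma>0$, depending only on $\gamma$, such that a sample of size $m\ge C_\gamma r\log(2\kappa)$ is $\gamma$-good with probability at least $1-e^{-c_\gamma m}$.*

Write $\nabla\hat L(w)=au+b$ with $b\perp u$, and define the errors $\xi,\xi^\perp$ by

$$a=\kappa\ell-K_\theta+\xi,\qquad b=-K'_\theta w^*_\perp+\xi^\perp.\tag{4}$$

**Lemma 3.** *On a $\gamma$-good sample, all $w=\ell u$ and $\tilde w=\tilde\ell\tilde u$ satisfy*

$$|\xi|\le3\gamma z+2\sqrt\kappa(\gamma\theta+\nu),\qquad\|\xi^\perp\|\le2\gamma z+\gamma\theta+2\nu,\tag{5}$$

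$$|\xi(w)-\xi(\tilde w)|\le3\gamma\sqrt\kappa\,|\ell-\tilde\ell|+\big((4\tilde\ell+2)\gamma\sqrt\kappa+2\nu\big)\|u-\tilde u\|.\tag{6}$$

The sample enters the rest of the analysis only through (5) and (6). Population descent has $\xi=0$ and $\xi^\perp=0$, so it satisfies both with $\nu=0$ and every $\gamma>0$.

### 3.3 Tracking the length and the angle

Let $w^+=w-\eta(au+b)$, and mark the quantities attached to $w^+$ by a plus sign. Put

$$\lambda=\eta\kappa,\qquad \ell'=\ell-\eta a,\qquad \chi=\sqrt\gamma+\nu,\qquad c_0=1/700.$$

We assume (5), (6) and $\gamma\le c_0$ throughout.

**Lemma 4.** *For every $w$ and every $\eta>0$,*
$$z^+\le\big(|1-\lambda|+5\gamma\lambda/\sqrt\kappa\big)z+\lambda(3\theta+4\nu).$$

**Lemma 5.** *Let $\theta\le3\pi/4$.*

*(a) If $\ell'\ge2\eta K_\theta/(3\kappa)$, then $\zeta=\eta/\ell'$ is at most $38$, and*
$$\theta^+\le(1-c_0\zeta)\theta+2\zeta(\gamma z+\nu),\qquad\|u^+-u\|\le\zeta\|b\|.$$

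*(b) Suppose that $\lambda\le1$, $|\ell-1|\le\gamma^{-1/2}$, and $\chi$ is below a small absolute constant. Then $|\xi|+\|\xi^\perp\|\le C\chi\sqrt\kappa$, and part (a) applies with $\zeta\le38/\kappa$.*

### 3.4 Combining the pieces

*Proof of Theorem 1.* We start with (b). Let $\gamma$ and $\nu_0$ be small absolute constants. By Lemma 2, (F1) and (F4), with the stated probability the sample is $\gamma$-good and every row has $\ell_0\le2$ and $\theta_0\le2\pi/3$. Since $\lambda\in[1/60,1]$, Lemma 4 gives

$$z_{t+1}\le(1-\tfrac1{120})z_t+3\theta_t+4\nu.\tag{7}$$

With $c_1=c_0/120$, we claim that

$$\theta_t\le3e^{-c_1t/(2\kappa)}+C\nu.\tag{8}$$

If $\nu>\nu_0$, this holds with $C=\pi/\nu_0$. So let $\nu\le\nu_0$, and suppose that $\ell_t\le2$ and $\theta_t\le3\pi/4$. The update is

$$w_{t+1}=(1-\lambda)w_t+\eta\big(\nabla\Phi(u_t)-\xi_tu_t-\xi_t^\perp\big).\tag{9}$$

Since $\|\nabla\Phi\|\le\sqrt2\kappa$, Lemma 5(b) gives $\ell_{t+1}\le(1-\lambda)\ell_t+\lambda(\sqrt2+C\chi)\le2$. Hence $\ell'_t\le2$ and $\frac1{120\kappa}\le\zeta\le\frac{38}\kappa$. By Lemma 5,

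$$\theta_{t+1}\le(1-c_1/\kappa)\theta_t+76(\gamma z_t+\nu)/\kappa.$$

Let $\beta=c_1/6$ and $V_t=\theta_t+\beta z_t/\kappa$, and require $76\gamma\le\beta/240$. Adding $\beta/\kappa$ times (7) yields

$$V_{t+1}\le\Big(1-\frac{c_1}{2\kappa}\Big)V_t+\frac{77\nu}{\kappa}.$$

We have $V_0\le2\pi/3+\beta$, because $z_0\le\sqrt\kappa$. For small $\nu_0$, induction now gives $\ell_t\le2$ and

$$\theta_t\le V_t\le V_0e^{-c_1t/(2\kappa)}+154\nu/c_1\le3\pi/4$$

for all $t$. This proves (8).

Substitute (8) into (7) and use $c_1/(2\kappa)\le1/240$. This gives $z_t\le C(\sqrt\kappa\,e^{-c_1t/(2\kappa)}+\nu)$. By (3), $L(w_t)\le C(\kappa e^{-ct/\kappa}+\nu^2)$. Undoing the normalization and summing over the rows proves (b).

For (a), with the stated probability every row has $\ell_0\le2s\sqrt r$ and $\theta_0\le2\pi/3$. The update is

$$w^+=\big((1-\lambda)\ell+\eta(K_\theta-K'_\theta\cos\theta)\big)u+\eta K'_\theta w^*.\tag{10}$$

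By Lemma 1, the first coefficient is nonnegative and the second is positive, so the angle never increases. By (9), $\ell_t\le(1-\lambda)^t\ell_0+\sqrt2$. Thus $\ell_{t_0}\le2$ for some $t_0=O(\log(2+s\sqrt r))$, and we may take $t_0=1$ if $\lambda=1$. Now apply the argument for (b), with $\nu=0$, from time $t_0$. ∎

## 4 One-round GNNs with two step sizes

A constant step must be of order $1/A$ to keep the length stable, whereas the angle needs steps of order $1/B$. We therefore repeat two short steps and one long step:

$$\eta_{3k}=\eta_{3k+1}=1/A,\qquad\eta_{3k+2}=1/B\qquad(k=0,1,2,\dots).\tag{11}$$

The schedule depends only on $P$. A long step may raise the loss, so we read the output after the two short steps.

**Theorem 3.** *For any $P$, use the schedule (11).*

*(a) For every $s>0$, with probability at least $1-he^{-r/8}$, population descent satisfies*
$$L(W_{3k+2})\le ChB\exp(-c\,2^k)\qquad\text{for all }k\ge0.$$

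*(b) Let $s\le1/\sqrt r$ and $m\ge Cr\log(2\kappa)$. With probability at least $1-2he^{-r/8}-e^{-cm}$, for all labels, empirical descent satisfies*
$$L(W_{3k+2})\le C\big(hBe^{-ck}+\nu^2\big)\qquad\text{for all }k\ge0.$$

For the agnostic problem, let $(X,y)$ have any joint law with $X$ standard Gaussian and $M=\mathbb E\|y\|^2<\infty$. Put $R(W)=\frac12\mathbb E\|f_W(X)-y\|^2$ and $\mathrm{OPT}=\min_WR(W)$, with no constraint on $W$.

**Corollary 4.** *Let $\epsilon>0$ and $s\le\epsilon/\sqrt{hAr}$. Run empirical descent with the schedule (11) on $m\ge Cr\log(2\kappa)$ independent samples. With probability at least $0.99-2he^{-r/8}-e^{-cm}$,*
$$R(W_{3k+2})\le C(\mathrm{OPT}+\epsilon^2)\qquad\text{for all }k\ge C\log(2+M/\epsilon^2).$$
*With a constant step size as in Theorem 1, the same bound holds for $W_t$ whenever $t\ge C\kappa\log(2+M/\epsilon^2)$.*

The approximation factor does not depend on the graph. For a single ReLU, agnostic guarantees for gradient descent were proved by Frei et al. [2020] and by Awasthi, Tang and Vijayaraghavan [2022].

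Mixing long and short steps when the curvature has separated scales is a known idea. Oymak [2021] and Kelner et al. [2021] use it to get a logarithmic dependence on the condition number for structured convex problems. Davis et al. [2024] use adaptive long steps for local convergence along a curved valley. Theorem 3 holds from a random start, its rate does not involve $\kappa$, and in part (b) the objective is neither convex nor smooth.

The difficulty is that the long step subtracts $a$ from the radial coordinate, and (5) allows $a$ an error of order $\gamma\sqrt\kappa$. An error of this size could reverse the direction of $w$. We show that the second short step cancels the error up to a small constant, and that convexity of $\Phi$ gives the remaining term the harmless sign. Appendix C has the proofs.

## 5 Conclusions

For one-round ReLU GNNs with Gaussian features, $\kappa$ determines the rate of constant-step gradient descent up to absolute constants, and two step sizes remove it from the rate. We do not know whether the factor $\log2\kappa$ in the sample size is needed. Our arguments use rotation invariance of the features and convexity of $w\mapsto f_w$. They do not address non-Gaussian features or several ReLU rounds, two further questions of Awasthi et al. [2021].

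## A Related Work

**Other models and algorithms.** Zhang et al. [2020] learn one-hidden-layer GNNs from node labels, using tensor initialization and accelerated descent. Liu et al. [2026] bound the iteration count for one-round GNNs with node-level losses on irregular graphs. Patel et al. [2025] treat linear GNNs. Surrogate gradients, which omit the factor $\sigma'$, were used for convolutional filters by Goel et al. [2018] and Cao and Gu [2019].

**Borrowed techniques.** The expression for the loss through dual activations is that of Awasthi et al. [2021]. Following the angle to the target is standard in the analysis of convolutional filters [Brutzkus and Globerson, 2017; Du et al., 2018]. The increment bound in Step 1 of the proof of Lemma 2 is the argument of Schechtman [2006]. Steps 2 and 3 combine the usual net and bracketing methods. Theorem 2 uses the cone argument from stable manifold theory.

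## B Proofs for Section 3

### B.1 The population loss

*Proof of Lemma 1.* (1) For $\rho\in[0,1]$ let $\psi(\theta)=\arccos(\rho\cos\theta)$. The derivative

$$\psi'(\theta)=\frac{\rho\sin\theta}{\sqrt{1-\rho^2+\rho^2\sin^2\theta}}$$

lies in $[0,1]$ and is nondecreasing on $(0,\pi/2]$. Also $\psi(\pi/2)=\pi/2$. Hence $\psi(\theta)\le\theta+(1-2\theta/\pi)\psi(0)$ on $[0,\pi/2]$, and $\psi(\theta)\le\theta$ on $[\pi/2,\pi]$. In both cases,

$$\Big(1-\frac\theta\pi\Big)\Big(1-\frac{\psi(0)}\pi\Big)\le1-\frac{\psi(\theta)}\pi\le1-\frac{\psi(0)}\pi.$$

Take $\rho=\rho_{ij}$, multiply by $p_i^\top p_j\ge0$ and sum. The middle term gives $K'_\theta$ and the right term gives $B=1$. The Lipschitz constant of $K'_\theta$ is at most $D/\pi\le2/\pi$.

(2) We have $\kappa-K_\theta=\int_0^\theta K'_\omega\sin\omega\,d\omega\in[0,1-\cos\theta]$. Since $\kappa\ge1$, it follows that $K_\theta\ge\kappa\cos\theta$. For $\theta\le3\pi/4$, monotonicity of $\hat\sigma$ gives $K_\theta\ge S\hat\sigma(-1/\sqrt2)\ge\kappa/25$.

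(3) By (1),
$$K_\theta-K'_\theta\cos\theta=\frac1\pi\sum_{i,j}\|p_i\|\|p_j\|\sqrt{1-\rho_{ij}^2\cos^2\theta}.$$
This is at least its value at $\theta=0$, which is $\kappa-1$.

(4) The Gaussians $p_i^\top Xu$ and $p_j^\top Xu'$ have covariance $(p_i^\top p_j)(u^\top u')$. So $\langle f_u,f_{u'}\rangle=K(u^\top u')$ for unit vectors, and the identities follow by homogeneity and differentiation. The function $\Phi$ is convex because $f_w$ is convex in $w$ and $f_{w^*}\ge0$. The inequality in (3) follows from $\ell\le1+z$ and $1-\cos\theta\le\min(\theta^2/2,\theta)$. ∎

### B.2 The sampling error

*Proof of Lemma 2.* Fix $\tau\in(0,1)$ and put $\delta=\tau/\kappa$. For orthonormal $u,v$ define $\Delta_{u,v}=(f_{u+\delta v}-f_u)/\delta$. Let $\mathcal G$ consist of the constant $1$, the functions $f_u-\mu$, the chords with $\|u-u'\|\ge\delta$, and the functions $\Delta_{u,v}$.

*Step 1: members of $\mathcal G$ have $\psi_2$ norm at most $C$.* Coordinatewise, $0\le\nabla F\le\sqrt2\sum_ip_i$. So $F$ is Lipschitz with constant $\sqrt{2D}\le2$. By (F1), $\|f_u-\mu\|_{\psi_2}\le C$, and hence $\|f_u\|_{\psi_2}\le C\sqrt\kappa$.

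For unit $u,u'$, the vectors $x=X(u+u')/2$ and $x'=X(u-u')/2$ are independent. Given $x$, the difference $f_u-f_{u'}=F(x+x')-F(x-x')$ is an odd, $4$-Lipschitz function of $x'$. Applying (F1) conditionally gives $\|f_u-f_{u'}\|_{\psi_2}\le C\|u-u'\|$.

Finally, let $u'=(u+\delta v)/\sqrt{1+\delta^2}$. Then $\|u'-u\|\le\delta$ and

$$\delta\Delta_{u,v}=(\sqrt{1+\delta^2}-1)f_{u'}+(f_{u'}-f_u).$$

Therefore $\|\Delta_{u,v}\|_{\psi_2}\le C(\delta\sqrt\kappa+1)\le C$.

*Step 2: uniform concentration on $\mathcal G$.* Let $Z_i$ be the $m\times r$ matrix with rows $p_i^\top X_\alpha$, and let $Z=\sum_i\|Z_i\|_{\rm op}$. This is a $\sqrt S$-Lipschitz function of the sample. By (F1), (F2) and $m\ge r$, we have $Z\le3\sqrt{Sm}$ with probability at least $1-e^{-m/2}$.

Now $|f_w-f_{w'}|\le\sqrt2\sum_i|p_i^\top X(w-w')|$ and $S\le\pi\kappa$. So on this event, $w\mapsto f_w$ is $C\sqrt\kappa$-Lipschitz in both $\|\cdot\|$ and $\|\cdot\|_m$. Each family in $\mathcal G$ is then, in both norms, a $C\sqrt\kappa/\delta$-Lipschitz image of a subset of the product of two unit spheres.

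Take fixed nets of mesh $c\tau\delta/\sqrt\kappa$ in these subsets. They give a set $\mathcal N\subset\mathcal G$ of size at most $(C\kappa/\tau)^{4r}$ that approximates every member of $\mathcal G$ within $\tau$ in both norms. By Step 1 and (F3), $|[q,q']|\le\tau$ for all $q,q'\in\mathcal N$, except with probability $2(C\kappa/\tau)^{8r}e^{-c\tau^2m}$. Both norms are then bounded by $C$ on $\mathcal N$, and hence on $\mathcal G$. Cauchy–Schwarz gives

$$|[q,q']|\le C\tau\qquad\text{for all }q,q'\in\mathcal G.\tag{12}$$

*Step 3: derivatives and short chords.* Two distinct unit vectors at distance less than $\delta$ can be written as $(u\pm\omega v)/\sqrt{1+\omega^2}$, with $u,v$ orthonormal and $0<\omega<\delta$. Their chord equals $(f_{u+\omega v}-f_{u-\omega v})/(2\omega)$. If $q$ is this chord or $q=\partial_vf_u$, convexity gives the pointwise bounds

$$-\Delta_{u,-v}\le q\le\Delta_{u,v}.$$

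The gap $\Gamma=\Delta_{u,v}+\Delta_{u,-v}$ satisfies

$$0\le\Gamma\le\sqrt2\sum_i|p_i^\top Xv|\;\mathbf 1\{|p_i^\top Xu|\le\delta|p_i^\top Xv|\}.$$

For independent standard Gaussians $g,g'$ we have $\mathbb E[g'^2\mathbf 1\{|g|\le\delta|g'|\}]\le C\delta$. The triangle inequality therefore gives $\|\Gamma\|^2\le CS\delta\le C\tau$. By (12), also $\|\Gamma\|_m^2=\|\Gamma\|^2+[\Gamma,\Gamma]\le C\tau$.

So every member of $\mathcal Q$ is within $C\sqrt\tau$ of a member of $\mathcal G$ in both norms, and $|[q,q']|\le C\sqrt\tau$ on $\mathcal Q$. Take $\tau=c\gamma^2$. For $m\ge C_\gamma r\log(2\kappa)$, the two failure probabilities sum to at most $e^{-c_\gamma m}$. ∎

*Proof of Lemma 3.* Since $f_u=\mu\cdot1+(f_u-\mu)$ and $[1,1]=0$,

$$|[f_u,f_u]|\le3\gamma\sqrt\kappa,\qquad|[f_u,q]|\le2\gamma\sqrt\kappa\quad(q\in\mathcal Q).$$

In particular $\|f_u\|_m\le2\sqrt\kappa$. Chords have population norm at most $1$, because $\|f_u-f_{u'}\|^2=2(\kappa-K(u^\top u'))\le\|u-u'\|^2$. Also $\|\partial_vf_u\|^2=\mathbb E\|\nabla F(Xu)\|^2=B=1$, by (1) and the independence of $Xu$ and $Xv$. So chords and derivatives have empirical norm at most $2$.

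We have $u^\top\nabla f_w=f_u$, and $v^\top\nabla f_w=\partial_vf_u$ for unit $v\perp u$. Consequently

$$\xi=[f_w-f_{w^*},f_u]-\langle y-f_{w^*},f_u\rangle_m,$$
$$v^\top\xi^\perp=[f_w-f_{w^*},\partial_vf_u]-\langle y-f_{w^*},\partial_vf_u\rangle_m.$$

Write $f_w-f_{w^*}=(\ell-1)f_u+(f_u-f_{w^*})$, and use $\|u-w^*\|\le\theta$ and $\|y-f_{w^*}\|_m=\nu$. This gives (5). The same estimates give (6) when applied to

$$\xi(w)-\xi(\tilde w)=(\ell-\tilde\ell)[f_u,f_u]+[\tilde\ell(f_u+f_{\tilde u})-f_{w^*},\,f_u-f_{\tilde u}]-\langle y-f_{w^*},f_u-f_{\tilde u}\rangle_m.\qquad∎$$

### B.3 A single step

*Proof of Lemma 4.* By (4), $\ell'-1=(1-\lambda)(\ell-1)-\eta(\kappa-K_\theta+\xi)$. Lemma 1 gives $0\le\kappa-K_\theta\le\theta$ and $\|b\|\le\theta+\|\xi^\perp\|$. Hence

$$|\ell^+-1|\le\|w^+-u\|\le|1-\lambda||\ell-1|+\eta\big(2\theta+|\xi|+\|\xi^\perp\|\big).$$

By (5), the last bracket is at most $5\gamma z+\sqrt\kappa(3\theta+4\nu)$. Multiply by $\sqrt\kappa$. ∎

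*Proof of Lemma 5.* (a) We have $\zeta\le3\kappa/(2K_\theta)$. Lemma 1(2) then gives $\zeta\le38$ and $\zeta\cos\theta\le3/2$. The map $\Pi(x)=(u+x)/\|u+x\|$ is $1$-Lipschitz from the hyperplane $u^\perp$ to the sphere with its geodesic metric, and $u^+=\Pi(-\zeta b)$. This proves the bound on $\|u^+-u\|$.

The vector $\Pi(\zeta K'_\theta w^*_\perp)$ is $u$ rotated towards $w^*$ by the angle $\phi=\arctan(\zeta K'_\theta\sin\theta)$. Therefore

$$\theta^+\le|\theta-\phi|+\zeta\|\xi^\perp\|.\tag{13}$$

The argument of the arctangent lies in $[\zeta\theta/14,38]$, and $\arctan x\ge x/25$ on $[0,38]$. So $\phi\ge\zeta\theta/350$.

We also have $\phi\le3\theta/2$. This is clear if $\theta\ge\pi/2$, and otherwise $\phi\le\arctan(\frac32\tan\theta)\le\frac32\theta$ by concavity. Hence

$$|\theta-\phi|\le\max(1-\zeta/350,\,1/2)\,\theta=(1-2c_0\zeta)\theta.$$

Insert this and (5) into (13), and use $\gamma\le c_0$.

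(b) Here $\gamma z\le\sqrt{\gamma\kappa}$, so (5) gives $|\xi|+\|\xi^\perp\|\le C\chi\sqrt\kappa$. For small $\chi$ this is at most $\kappa/75\le K_\theta/3$. Thus $\ell'=(1-\lambda)\ell+\eta(K_\theta-\xi)\ge\frac23\eta K_\theta$. So part (a) applies, and $\zeta\le3/(2K_\theta)\le38/\kappa$. ∎

### B.4 The lower bound

*Proof of Theorem 2.* It suffices to treat one row. Lemma 1(1) gives $\kappa-K_\theta\ge\int_0^\theta(1-\omega/\pi)\sin\omega\,d\omega\ge c\theta^2$. Since $\|w-w^*\|^2=(\ell-1)^2+2\ell(1-\cos\theta)$, equation (3) yields

$$L(w)\ge c\|w-w^*\|^2\ge c\operatorname{dist}(w,\Lambda)^2,\qquad\Lambda=\mathbb Rw^*.\tag{14}$$

The identity (10) holds for every $\eta$. It shows that one step multiplies the distance to $\Lambda$ by

$$\big|1-\eta\kappa+\eta(K_\theta-K'_\theta\cos\theta)/\ell\big|.\tag{15}$$

We first check that almost surely no iterate lies on $\Lambda$. If $\eta\kappa=1$, the factor (15) is positive by Lemma 1(3). Otherwise consider $\Psi(w)=w-\eta\nabla L(w)$, which is real analytic off $\Lambda$. Since $\nabla\Phi$ is homogeneous of degree zero, the Jacobian of $\Psi$ tends to $(1-\eta\kappa)I$ along every ray off $\Lambda$. So its determinant vanishes only on a null set, and $\Psi$ maps absolutely continuous laws to absolutely continuous laws. Every $w_t$ then has a density, and so avoids $\Lambda$.

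Suppose $\eta\le2/\kappa$ and $L(w_t)\to0$. Then $w_t\to w^*$, and (15) tends to $1-\eta\ge1-2/\kappa$. The claim follows from (14).

Suppose instead that $\eta>2/\kappa$. Write

$$\nabla L(w)=\big(\kappa(w-u)-w^*_\perp\big)+(\kappa-K_\theta)u+(1-K'_\theta)w^*_\perp.$$

The first term is smooth near $w^*$. Its derivative at $w^*$ is multiplication by $\kappa$ on $\Lambda$ and the identity on $\Lambda^\perp$. By Lemma 1, the other two terms have Lipschitz constant $O(\varrho)$ on the closed ball $U$ of small radius $\varrho$ about $w^*$. So on $U$, the map $\Psi$ is an $O(\eta\varrho)$-Lipschitz perturbation of an affine map with multipliers $1-\eta\kappa$ on $\Lambda$ and $1-\eta$ on $\Lambda^\perp$. These satisfy $|1-\eta\kappa|>\max(1,|1-\eta|)$.

Consider two points of $U$ whose difference has a $\Lambda$-component at least as long as its $\Lambda^\perp$-component. For small $\varrho$, the difference of their images has the same property, and its $\Lambda$-component is longer by a fixed factor above $1$. So if the points are distinct, their orbits cannot both stay in $U$.

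The closed set of points whose orbits stay in $U$ thus meets each line parallel to $\Lambda$ at most once. By Fubini's theorem it is null. Convergence to $w^*$ requires some $w_t$ to lie in this set, which has probability zero. ∎

## C Proofs for Section 4

After normalization the step sizes are $1/\kappa,1/\kappa,1$. Lemma 4 gives

$$z^+\le5\gamma z/\sqrt\kappa+3\theta+4\nu\quad\text{(short step)},\qquad z^+\le\kappa(2z+3\theta+4\nu)\quad\text{(long step)}.\tag{16}$$

### C.1 Analyzing one cycle

Call $w$ *admissible* if $\theta\le2\pi/3$ and $|\ell-1|\le\gamma^{-1/2}$.

**Lemma 6.** *There is an absolute constant $c_2\in(0,1)$ such that the following holds whenever $\chi$ is below a small absolute constant. If $w_0$ is admissible, then so is $w_3$, and*

$$\theta_{i+1}\le\theta_i+76(\gamma z_i+\nu)/\kappa\quad(i=0,1),\qquad\theta_3\le(1-c_2)\theta_2+76(\gamma z_2+\nu).$$

*Proof.* The constants in this proof do not depend on $\gamma$ or $\nu$. By (16), $z_1\le5\sqrt\gamma+3\pi+4\nu\le10$, and likewise $z_2\le10$. Lemma 5(b) applies to the two short steps in turn. It gives the first two inequalities, and hence $\theta_1,\theta_2\le2\pi/3+C\chi\le3\pi/4$.

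For $i=1,2$, the bounds (5) give $|\xi_i|\le C\chi\sqrt\kappa$, $\|\xi_i^\perp\|\le C\chi$ and $\|b_i\|\le2$. By Lemma 5 and the bounds on $z_1,z_2$,

$$\|u_2-u_1\|\le76/\kappa,\qquad|\ell_2-\ell_1|\le20/\sqrt\kappa,\qquad \ell_1,\ell_2\le11.$$

So (6) gives $|\xi_2-\xi_1|\le C\chi$.

By (9), $\kappa w_2=\nabla\Phi(u_1)-\xi_1u_1-\xi_1^\perp$. Take the inner product with $u_2$ and substitute into $a_2=\kappa\ell_2-\Phi(u_2)+\xi_2$:

$$a_2=\big(u_2^\top\nabla\Phi(u_1)-\Phi(u_2)\big)+(\xi_2-\xi_1)+\xi_1(1-u_1^\top u_2)-u_2^\top\xi_1^\perp.$$

Each of the last three terms is at most $C\chi$ in absolute value. The first term is nonpositive, because $\Phi$ is convex and positively homogeneous. It is at least $-C$, because $\Phi(u_2)\le\kappa$ and

$$u_2^\top\nabla\Phi(u_1)\ge K_{\theta_1}-\tfrac\kappa2\|u_2-u_1\|^2-1\ge\kappa-C.$$

Hence $-C\le a_2\le C\chi$. For the long step, (4) now gives

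$$\ell_2'=\ell_2-a_2=\frac{K_{\theta_2}-\xi_2}\kappa-\Big(1-\frac1\kappa\Big)a_2\in\Big[\frac{K_{\theta_2}}\kappa-C\chi,\;C\Big].$$

Since $K_{\theta_2}/\kappa\ge1/25$, Lemma 5(a) applies with $\eta=1$ and $1/C\le\zeta\le38$. This proves the third inequality.

Finally, for small $\chi$ we have $\theta_3\le(1-c_2)\frac{2\pi}3+C\chi\le\frac{2\pi}3$ and $\ell_3\le\ell_2'+\|b_2\|\le C\le\gamma^{-1/2}$. So $w_3$ is admissible. ∎

### C.2 Analyzing all cycles

*Proof of Theorem 3.* (b) Let $\gamma,\nu_0$ be small absolute constants. As before, we may assume that the sample is $\gamma$-good, $\ell_0\le2$ and $\theta_0\le2\pi/3$. By (16), $z_2\le C(1+\nu)$. Applying (16) to a long step and the next two short steps, and using $25\gamma^2\le1/4$, gives

$$z_5\le\tfrac12z_2+3(\theta_2+\theta_3+\theta_4)+12\nu.\tag{17}$$

This inequality and those below remain true when all indices are shifted by $3k$.

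If $\nu>\nu_0$, then every angle is at most $C\nu$. So (17) gives $z_{3k+2}\le C\nu$ for all $k$, and (3) gives $L(w_{3k+2})\le C\nu^2$.

If $\nu\le\nu_0$, every $w_{3k}$ is admissible by Lemma 6. By (16) and the bound on $\theta_3$, both $z_3/\kappa$ and $z_4/\kappa$ are at most $C(z_2+\theta_2+\nu)$. Lemma 6, applied to two consecutive cycles, then gives

$$\max(\theta_3,\theta_4,\theta_5)\le(1-c_2)\theta_2+C\gamma(\theta_2+z_2)+C\nu,$$

with $C$ independent of $\gamma$. Put $V_t=\theta_t+c_2z_t/18$. Together with (17), for small $\gamma$,

$$V_5\le(1-c_2/2+C\gamma)V_2+C\nu\le(1-c_2/4)V_2+C\nu.$$

Since $V_2\le C$, we get $V_{3k+2}\le C(e^{-ck}+\nu)$. In both cases, therefore,

$$L(w_{3k+2})\le C(e^{-ck}+\nu^2).\tag{18}$$

Undo the normalization and sum over the rows.

(a) By (F4), we may assume $\theta_0\le2\pi/3$ in every row. Here $\nu=0$ and $\gamma$ can be taken arbitrarily small, so $w_0$ is admissible whatever its length. Let $\gamma\to0$ in Lemma 6 and (16). This gives

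$$\theta_2\le\theta_1\le\theta_0,\qquad\theta_3\le(1-c_2)\theta_0,\qquad z_2\le3\theta_0,$$

and likewise in every later cycle. In particular, $L(w_{3k+2})\le8\theta_{3k}^2$.

Since $\kappa w_2=\nabla\Phi(u_1)$, Lemma 1 yields

$$\kappa-\theta_0^2/2\le K_{\theta_1}\le\kappa\ell_2=u_2^\top\nabla\Phi(u_1)\le K_{\theta_2}\le\kappa.$$

So $|\ell_2-1|$ and $|a_2|=K_{\theta_2}-\kappa\ell_2$ are both at most $\theta_0^2/2$, and $|\ell_2'-1|\le\theta_0^2$. Also $|1-K'_{\theta_2}|\le\theta_0/\pi$. If $\theta_0\le1/2$, then (13) gives

$$\theta_3\le\big|\theta_2-\arctan(K'_{\theta_2}\sin\theta_2/\ell_2')\big|\le C_1\theta_0^2$$

for an absolute constant $C_1\ge1$. The linear contraction brings $C_1\theta_{3k}$ below $1/2$ within an absolute number of cycles. From then on $C_1\theta_{3k+3}\le(C_1\theta_{3k})^2$. Hence $\theta_{3k}\le C\exp(-c2^k)$ for all $k$, which proves (a). ∎

*Proof of Corollary 4.* We use the original scale of $P$. Since $\mathbb E\|f_W\|^2=A\|W\|_F^2$, the risk is coercive and has a minimizer $\bar W$. From $R(\bar W)\le R(0)$ we get $A\|\bar W\|_F^2\le4M$.

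Let $\varrho=\epsilon/\sqrt{hA}$. Replace each row of $\bar W$ of norm below $\varrho$ by the vector of norm $\varrho$ on the same ray, using any ray for a zero row. Call the result $W^*$. This changes the network by at most $\epsilon$ in $L^2$, so

$$R(W^*)\le2\,\mathrm{OPT}+\epsilon^2,\qquad B\|W^*\|_F^2\le A\|W^*\|_F^2\le4M+\epsilon^2.$$

By Markov's inequality, $\nu^2=2\hat L(W^*)\le200R(W^*)$ with probability at least $0.99$.

Divide the $j$th rows of $W^*$ and $W_0$, and the $j$th coordinate of the labels, by $\|w_j^*\|$. By homogeneity, this divides the $j$th row of every iterate by the same number. The rescaled target is a unit vector, and the rescaled initialization has standard deviation at most $s/\varrho\le1/\sqrt r$. So (18) applies to every row, and

$$L(W_{3k+2})\le C\big(B\|W^*\|_F^2e^{-ck}+\nu^2\big).$$

The first claim follows from $R(W)\le2L(W)+2R(W^*)$. For a constant step size, the row-wise bound in the proof of Theorem 1(b) gives $L(W_t)\le C(A\|W^*\|_F^2e^{-ct/\kappa}+\nu^2)$ in the same way. ∎
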